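# Minimax Spectral-Norm Estimation of Large Gaussian Covariance Matrices Under Joint Total and Row Sparsity

Claude

*Autonomous unpublished manuscript*

*Abstract*—For a $d\times d$ covariance matrix with $s$ nonzero off-diagonal entries, at most $M$ in each row, thresholding and its positive-definite variants come with spectral-norm error bounds of order $\min\{M,\sqrt s\}\sqrt{\log d/n}$. This work determines how far that rate can be improved. For Gaussian data with variances at most one and largest eigenvalue at most $L$, where $L\ge2$, we show that the minimax error is of order $r/\sqrt n$, with
$$r^2=M\Lambda+M^2\log\Big(1+\sqrt{s\Lambda/M^3}\Big),\qquad \Lambda=\min\{L,M,s/M\}\log d .$$
This holds for large $d$, $2M\le s\le dM$, $M\le d^\gamma$ with $\gamma<1/2$, and $n$ at least a constant multiple of $r^2$. The known rate is therefore optimal when the largest eigenvalue is unrestricted, but it can be polynomially suboptimal for well-conditioned matrices. For bounded $L$, $s=M^2$ and $M\ge\log d$, the required sample size is of order $M^{3/2}\sqrt{\log d}$ instead of $M^2\log d$. The optimal estimator is sparse and obeys a prescribed lower bound on its eigenvalues, but it requires an exhaustive search.

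## I. INTRODUCTION

A large covariance matrix can be estimated from few samples if it is sparse. Entrywise thresholding [1], [2] is the standard method. Since it may return an indefinite matrix, penalized estimators with an eigenvalue constraint were introduced in [3], [4]. Wen, Yang, Liu and Qiu [5] extended them to general nonconvex penalties.

Two spectral-norm bounds for strictly sparse matrices are stated in [5]. Theorem 2 there gives $\sqrt{s\log d/n}$, where $s$ is the total number of nonzero off-diagonal entries. Theorem 3 gives $M\sqrt{\log d/n}$, where $M$ bounds their number in each row. The authors describe the first rate as minimax optimal, and they reconcile the two by taking $\sqrt s\approx M$. This raises the question of the optimal rate when both $s$ and $M$ are given.

To our knowledge, the best available upper bound is the smaller of the two,
$$\min\{M,\sqrt s\}\sqrt{\log d/n}.\tag{1}$$
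A similar minimum appears for precision matrices in [6]. The closest lower bound is due to Cai and Zhou [7], who proved that $M\sqrt{\log d/n}$ is optimal under row sparsity alone. Their least favorable matrices have of order $dM$ nonzero entries, far more than $M^2$. Cai, Ma and Wu [8] found the minimax rate for sparse spiked matrices, whose off-diagonal entries lie in one small principal submatrix.

This work finds the Gaussian minimax rate up to constants, in the range stated in the abstract. The rate also depends on a third parameter, the largest eigenvalue $L$. When $s\asymp M^2$ and $L$ is unrestricted, our lower bound confirms the optimality asserted in [5]. When $L$ is bounded and $M\log d\le s\le M^3/\log d$, the rate is instead
$$(sM\log d)^{1/4}/\sqrt n .$$
The estimators of [5], with the usual tuning, cannot improve on (1) even when $L$ is bounded.

Several ingredients come from earlier work. The lower bound develops the row-by-row mixture argument of [7], adding hidden locations and clusters of correlated variables. The estimator follows the minimum-distance principle [9]. Thresholded sums, and logarithms like the one in $r$, are familiar from sparse linear functionals [10]. Cancellation among soft-thresholded sample covariances was exploited in [11]. We also use the dyadic rounding of [12], the solution of the Kadison–Singer problem [13], the Brascamp–Lieb inequality [14], and the standard device of adding Gaussian noise to remove correlations.

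Section II gives the setting and the tools. Section III defines the estimator, and Section IV states the matching bounds. Section V treats sub-Gaussian data, and Section VI concludes. The longer proofs are in the appendices.

We write $\ell=\log d$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\preceq$ the semidefinite order, and $\circ$ the Hadamard product. The matrix $\mathbf A_{JJ}$ is a principal submatrix of $\mathbf A$, and $\mathrm{off}(\mathbf A)$ is $\mathbf A$ with its diagonal set to zero. Soft-thresholding is $T_h(x)=\mathrm{sign}(x)(|x|-h)_+$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. BACKGROUND

*A. Parameter Space*

We observe independent $\mathbf x_1,\dots,\mathbf x_n\sim N(0,\mathbf\Sigma)$. Let $\mathbf X_i\in\mathbb R^n$ hold the observations of variable $i$, and let $\mathbf R$ be the sample covariance matrix, $R_{ij}=\langle\mathbf X_i,\mathbf X_j\rangle/n$. Throughout, $d,M,s$ are integers and
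$$d\ge3,\quad 1\le M\le d,\quad 2M\le s\le dM,\quad L\ge2,\quad 0\le\xi\le1/2 .$$
Let $\mathcal F$ be the set of symmetric matrices $\mathbf\Sigma$ such that:

- $\xi\mathbf I\preceq\mathbf\Sigma\preceq L\mathbf I$ and $\max_i\Sigma_{ii}\le1$;
- $\mathrm{off}(\mathbf\Sigma)$ has at most $s$ nonzero entries, and at most $M$ in each row.

The bound on the variances is a normalization. The upper eigenvalue constraint is vacuous for $L\ge M+1$, which corresponds to the setting of [5]. Define
$$K=\min\{L,M,s/M\},\quad \Lambda=K\ell,\quad y=\frac{s\Lambda}{M^3},\quad r^2=M\Lambda+M^2\log(1+\sqrt y).\tag{2}$$
Note that $K\ge1$ and $y\le d^2$.

*B. Penalized Positive-Definite Estimator*

Given the sample correlation matrix $\mathbf S$ and $0<\varepsilon_1\le1$, the estimator of [5] solves
$$\min_{\mathbf\Theta}\ \tfrac12\|\mathbf\Theta-\mathbf S\|_F^2+\sum_{i\ne j}g_\lambda(\Theta_{ij})\quad\text{subject to}\quad \mathrm{diag}(\mathbf\Theta)=\mathbf I,\ \ \mathbf\Theta\succeq\varepsilon_1\mathbf I,\tag{3}$$
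and rescales the solution by the sample standard deviations. The lasso, SCAD, hard and $\ell_q$ penalties of [5] share the following property: zero is the unique minimizer of $w\mapsto\frac12(w-x)^2+g_\lambda(w)$ whenever $|x|<\lambda$.

**Proposition 1.** Suppose that $g_\lambda$ has this property, $n\ge C_1\ell$ and $\lambda\ge C_1\sqrt{\ell/n}$, where $C_1$ is a large absolute constant. There is $\mathbf\Sigma\in\mathcal F$ with eigenvalues in $[1/2,3/2]$ for which, with probability at least $1-1/d$, the rescaled global minimizer of (3) has spectral error at least
$$c\min\big\{1,\ \min\{M,\sqrt s\}\sqrt{\ell/n}\big\}.$$

*Proof:* See Appendix C.

*C. Two Tools*

**Fact 1** (Marcus, Spielman and Srivastava [13, Corollary 1.5]). Suppose $\sum_i\mathbf v_i\mathbf v_i^T\preceq\mathbf I$ and $\|\mathbf v_i\|^2\le\delta$. For every integer $q\ge1$, the indices can be partitioned into $q$ classes $P$ with $\|\sum_{i\in P}\mathbf v_i\mathbf v_i^T\|\le(q^{-1/2}+\delta^{1/2})^2$.

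**Fact 2** (geometric Brascamp–Lieb inequality [14]). Suppose that unit vectors $\mathbf e_j$ and numbers $p_j\ge1$ satisfy $\sum_jp_j^{-1}\mathbf e_j\mathbf e_j^T\preceq\mathbf I$. For $\mathbf g\sim N(0,v\mathbf I)$ and measurable $f_j\ge0$,
$$E\prod_jf_j(\langle\mathbf g,\mathbf e_j\rangle)\le\prod_j\big(E f_j(\langle\mathbf g,\mathbf e_j\rangle)^{p_j}\big)^{1/p_j}.$$

Both facts are usually stated with the sum equal to $\mathbf I$. The forms above follow by appending further vectors, short ones in Fact 1 and ones with $f_j=1$ in Fact 2.

## III. PROPOSED ESTIMATOR

Two matrices in $\mathcal F$ differ in at most $s$ unordered off-diagonal pairs. Suppose that a test statistic is a sum over pairs, with each term depending on one entry of the candidate matrix. All other terms then cancel when two candidates are compared. We can therefore soft-threshold every term to reduce the noise, and pay the resulting bias on only $s$ of them.

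Let $m_*=\lceil\log_4(2d)\rceil$. Let $\mathcal U$ be the set of vectors $\mathbf u\in\mathbb R^d$ with $\|\mathbf u\|\le1$ and $|u_i|\in\{0,1,2^{-1},\dots,2^{-m_*}\}$. Fix $B=180$ and $A=B^2$; these constants are not optimized. The thresholds are
$$h_{ij}=h_{ij}(\mathbf u)=Ar\Big(\frac1s+\frac{u_i^2+u_j^2}{M}\Big).\tag{4}$$
Let $\mathcal G$ be the set of graphs on $\{1,\dots,d\}$ with at most $s$ edges and degrees at most $2M$. We identify a graph with its adjacency matrix. Then
$$\sum_{\{i,j\}\in G}h_{ij}\le3Ar\qquad(G\in\mathcal G,\ \mathbf u\in\mathcal U).\tag{5}$$

For $|\sigma|\le1$, let $\mathbf U,\mathbf V\in\mathbb R^n$ be independent of the data, with independent centered Gaussian coordinate pairs of variances $8$ and covariance $-\sigma$. Put
$$Z_{ij}(\sigma)=\frac{\langle\mathbf X_i+\mathbf U,\mathbf X_j+\mathbf V\rangle}{9\sqrt n},\qquad\text{so that}\qquad E[Z_{ij}(\sigma)\mid\mathbf X]=\frac{\sqrt n\,(R_{ij}-\sigma)}9 .\tag{6}$$
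When $\sigma=\Sigma_{ij}$, the two vectors in the inner product are independent. For a candidate $\mathbf\Sigma'\in\mathcal F$, define
$$Q(\mathbf u,\mathbf\Sigma')=\sum_{i<j}E\big[T_{h_{ij}}\big(u_iu_jZ_{ij}(\Sigma'_{ij})\big)\mid\mathbf X\big].$$
The added noise is averaged out, so $Q$ is a function of the data.

We distinguish three cases:

- (a) $K=L$ and $s\Lambda^2\le r^4$;
- (b) $K=L$ and $s\Lambda^2>r^4$;
- (c) $K<L$.

The criterion is
$$\Phi(\mathbf\Sigma')=\sqrt n\max_i|\Sigma'_{ii}-R_{ii}|+\begin{cases}\max_{\mathbf u\in\mathcal U}|Q(\mathbf u,\mathbf\Sigma')|&\text{in case (a)},\\ \sqrt n\max_{G\in\mathcal G}\|(\mathbf R-\mathbf\Sigma')\circ G\|&\text{in cases (b), (c)},\end{cases}$$
and the estimator is
$$\hat{\mathbf\Sigma}\in\arg\min_{\mathbf\Sigma'\in\mathcal F}\Phi(\mathbf\Sigma').\tag{7}$$
A measurable minimizer exists because $\mathcal F$ is compact and $\Phi$ is continuous. Since $\hat{\mathbf\Sigma}\in\mathcal F$, the estimator is sparse, and it is positive definite if $\xi>0$.

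**Lemma 1.** Every symmetric matrix $\mathbf\Delta$ with zero diagonal satisfies
$$\|\mathbf\Delta\|\le9\max_{\mathbf u\in\mathcal U}|\mathbf u^T\mathbf\Delta\mathbf u|.\tag{8}$$
Moreover, $\sqrt n\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|\le C(\Phi(\mathbf\Sigma)+r)$ for every $\mathbf\Sigma\in\mathcal F$.

*Proof:* Take a unit vector $\mathbf v$ with $|\mathbf v^T\mathbf\Delta\mathbf v|=\|\mathbf\Delta\|$. Round the coordinates of $\mathbf v/3$ independently to neighboring grid values, preserving their means. The result $\mathbf u$ satisfies $\|\mathbf u\|^2\le4/9+d4^{-m_*}\le1$ and $E\,\mathbf u^T\mathbf\Delta\mathbf u=\mathbf v^T\mathbf\Delta\mathbf v/9$. This proves (8).

Since $\Phi(\hat{\mathbf\Sigma})\le\Phi(\mathbf\Sigma)$, the diagonal errors are at most $2\Phi(\mathbf\Sigma)/\sqrt n$. The support $G$ of $\mathbf\Delta=\mathrm{off}(\hat{\mathbf\Sigma}-\mathbf\Sigma)$ belongs to $\mathcal G$. In cases (b) and (c), this gives $\sqrt n\|\mathbf\Delta\|\le2\Phi(\mathbf\Sigma)$.

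In case (a), the terms of $Q(\mathbf u,\mathbf\Sigma)-Q(\mathbf u,\hat{\mathbf\Sigma})$ outside $G$ vanish. From $|T_h(x)-x|\le h$, (5) and (6) we get
$$\frac{\sqrt n}{18}|\mathbf u^T\mathbf\Delta\mathbf u|\le2\Phi(\mathbf\Sigma)+6Ar .$$
Now apply (8). ∎

## IV. STATISTICAL PROPERTIES

**Theorem 1.** There are absolute constants $C_0,C$ such that, for Gaussian data and $n\ge C_0r^2$, the estimator (7) satisfies
$$\sup_{\mathbf\Sigma\in\mathcal F}E\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|\le Cr/\sqrt n .$$

*Proof:* See Appendix A.

**Theorem 2.** Fix $0<\gamma<1/2$. There are $c_\gamma>0$ and $d_\gamma$ such that, for Gaussian data, $d\ge d_\gamma$, $M\le d^\gamma$ and all $n\ge1$,
$$\inf_{\tilde{\mathbf\Sigma}}\sup_{\mathbf\Sigma\in\mathcal F}E\|\tilde{\mathbf\Sigma}-\mathbf\Sigma\|\ge c_\gamma\min\{1,r/\sqrt n\}.$$
The infimum is over all estimators. The bound already holds for the correlation matrices in $\mathcal F$ whose smallest eigenvalue is at least $1/2$.

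*Proof:* See Appendix B.

**Corollary 1.** Along any sequence with $d\to\infty$, $M\le d^\gamma$ for a fixed $\gamma<1/2$, and $n\ge C_0r^2$, the Gaussian minimax rate is $r/\sqrt n$. In particular:

(i) The rate $\sqrt{s\ell/n}$ is optimal if and only if $s=O(M\min\{L,M\})$.

(ii) The rate (1) is optimal if $L\ge\min\{M,s/M\}$, or if $s\ge M^3d^\epsilon$ for a fixed $\epsilon>0$.

(iii) If $L$ is bounded and $M\ge\ell$, the squared rates multiplied by $n$ have the following orders.

| Range of $s$ | Minimax rate | Rate (1) |
|---|---|---|
| $2M\le s\le M\ell$ | $M\ell$ | $s\ell$ |
| $M\ell\le s\le M^3/\ell$ | $\sqrt{sM\ell}$ | $\min\{s,M^2\}\ell$ |
| $M^3/\ell\le s\le dM$ | $M^2\log(es\ell/M^3)$ | $M^2\ell$ |

*Proof:* We have $M\Lambda=\min\{LM,M^2,s\}\ell$. The second term of $r^2$ is at most $\min\{\sqrt{sM\Lambda},2M^2\ell\}$. Hence $r^2\le3\min\{M^2,s\}\ell$, and
$$\frac{MK}s\le\frac{r^2}{s\ell}\le\frac{MK}s+\sqrt{\frac{MK}s}.$$
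This gives (i). Parts (ii) and (iii) follow by substitution in (2). ∎

In the setting of (iii), the improvement over (1) is largest at $s\asymp M^2$, where the two bounds of [5] agree. There it is a factor of order $(M\ell)^{1/4}$. If also $M^{3/2}\sqrt\ell\ll n\le M^2\ell$, then (7) is uniformly consistent, whereas (3), tuned as in Proposition 1, is not. At the other extreme, $s=dM$ recovers the Gaussian rate of [7].

These results concern statistical accuracy only. The class $\mathcal F$ contains spiked models with a spike supported on $k\asymp\min\{M,\sqrt s\}$ coordinates. For such models, reductions from planted clique [15] give evidence that efficient methods need a signal of about $k/\sqrt n$. We therefore do not expect the polynomial gain to be available in polynomial time, but we prove no computational claim here.

## V. EXTENSION TO SUB-GAUSSIAN DATA

Theorem 1 uses Gaussianity to obtain the exact logarithms and the exact dependence on $L$. The factor $(sM)^{1/4}$ does not require it. Define
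$$\rho(\mathbf\Sigma')=\max_{1\le|J|\le\lceil\sqrt{sM}\rceil}|J|^{-1/2}\|(\mathbf R-\mathbf\Sigma')_{JJ}\| .$$
A search over principal submatrices was also used in [8].

**Proposition 2.** Let the observations be independent copies of a centered vector $\mathbf x$ with covariance $\mathbf\Sigma\in\mathcal F$. Suppose $E\exp(\langle\mathbf v,\mathbf x\rangle^2/\kappa^2)\le2$ for all unit vectors $\mathbf v$. If $n\ge\ell\sqrt{sM}$, a minimizer $\check{\mathbf\Sigma}$ of $\rho$ over $\mathcal F$ satisfies
$$E\|\check{\mathbf\Sigma}-\mathbf\Sigma\|\le C\kappa^2(sM)^{1/4}\sqrt{\ell/n}.$$

*Proof:* See Appendix C.

The tail condition here is equivalent to that of [7], and is stronger than the marginal condition of [5]. Gaussian data satisfy both, so Theorem 2 also limits what can be achieved under either condition.

## VI. CONCLUSION

We determined the Gaussian minimax spectral-norm rate as a function of total sparsity, row sparsity and the largest eigenvalue, for $M\le d^\gamma$ with $\gamma<1/2$ and $n\ge C_0r^2$. The thresholding rate is optimal when the largest eigenvalue is unrestricted. For well-conditioned matrices with $M\ge\log d$, it can be improved by a factor of up to $(M\log d)^{1/4}$, and by no more. The estimator uses the values of $s$, $M$ and $L$. Adaptation to them, and the sharp rate for non-Gaussian data, are not addressed here.

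## APPENDIX A

We first consider cases (a) and (b), in which $\Lambda=L\ell$. Write $\mathbf\Sigma/L$ as a Gram matrix and apply Fact 1 with $\delta=1/L$ and $q=\lceil L\rceil$. This partitions the variables into at most $q$ nonempty classes $P$ with $\|\mathbf\Sigma_{PP}\|\le4$. The partition is used only in the analysis.

Fix two classes $P,P'$, possibly equal. Let $I=P\cup P'$, and let $\mathcal E$ be the set of pairs $\{i,j\}$ with $i\in P$, $j\in P'$ and $i\ne j$. Since $\mathbf\Sigma\succeq0$, we have $\|\mathbf\Sigma_{II}\|\le8$. Hence $8\mathbf I-\mathrm{off}(\mathbf\Sigma_{II})$ is a covariance matrix.

Draw $n$ independent centered Gaussian vectors with this covariance, independently of the data, and let $\mathbf U_j\in\mathbb R^n$ hold their $j$th coordinates. The vectors
$$\mathbf g_j=(\mathbf X_j+\mathbf U_j)/3,\qquad j\in I,$$
are independent, and $\mathbf g_j\sim N(0,v_j\mathbf I_n)$ with $8/9\le v_j\le1$. Put
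$$Z_{ij}=\langle\mathbf g_i,\mathbf g_j\rangle/\sqrt n,\qquad \psi_{ij}=T_{h_{ij}}(u_iu_jZ_{ij}),\qquad \mathbf e_j=\mathbf g_j/\|\mathbf g_j\| .$$
Given the data, $Z_{ij}$ has the same law as $Z_{ij}(\Sigma_{ij})$ in (6).

For $J\subseteq I$, let $\Omega(J)$ be the event that $\|\mathbf g_j\|^2\le Bn$ for all $j\in J$ and
$$\sum_{j\in J}w_j\mathbf e_j\mathbf e_j^T\preceq B\mathbf I\quad\text{whenever }0\le w_j\le1\text{ and }\sum_jw_j\le n/\ell.\tag{9}$$

Given $\mathbf u\in\mathcal U$, order the indices $i\in I$ with $u_i\ne0$ by decreasing $|u_i|$, breaking ties by index. Let $N_i$ be the set of $j$ that precede $i$ and satisfy $\{i,j\}\in\mathcal E$. Define
$$F_i=\pm\sum_{j\in N_i}\psi_{ij}\ \text{ in case (a)},\qquad F_i=\max_{J\subseteq N_i,\ |J|\le2M}\ \sum_{j\in J}|\psi_{ij}|\ \text{ in case (b)}.$$
The sign is either one, but is the same for all $i$. Three lemmas are needed.

**Lemma 2.** $\Pr(\Omega(I))\ge1-d^{-10}$.

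**Lemma 3.** Let $E_i$ denote expectation over $\mathbf g_i$ alone, and let $\beta_i=\Lambda/(ru_i^2)$. For an absolute constant $C_2$, on $\Omega(N_i)$,
$$\log E_i\,e^{\beta_iF_i}\le C_2\Lambda\sum_{j\in N_i}u_j^2 .$$

**Lemma 4.** There is a random variable $\eta\ge0$ with $E\eta\le Cd^{-4}$ such that, for all $\mathbf u\in\mathcal U$ and both signs,
$$\sum_iF_i\le Cr\Big(\frac1L\sum_{i\in I}u_i^2+\sum_{\{i,j\}\in\mathcal E}u_i^2u_j^2\Big)+\eta .$$

**Proof of Lemma 2:** An $n\times k$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt k+t$ with probability at least $1-e^{-t^2/2}$ [16]. Take $t^2=24k\ell$ and a union bound over subsets. Outside an event of probability $2d^{-11}$,
$$\Big\|\sum_{j\in J}\mathbf g_j\mathbf g_j^T\Big\|\le\big(\sqrt n+6\sqrt{|J|\ell}\big)^2\le90n\qquad\text{for all }|J|\le\lceil n/\ell\rceil .$$
Since $n\ge C_0\ell$, we also have $\min_j\|\mathbf g_j\|^2\ge n/2$ outside an event of probability $d^{-11}$. Each weight vector in (9) is a convex combination of indicators of sets of size at most $\lceil n/\ell\rceil$. The claim follows with $B=180$. ∎

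**Proof of Lemma 3:** Let $\zeta$ be centered Gaussian with variance at most $B$. For $k>0$ and $0\le\mu\le\tau/B$,
$$E\big[|T_\tau(\zeta)|^ke^{\mu|T_\tau(\zeta)|}\big]\le C(k)\,e^{-\tau^2/(2B)}.\tag{10}$$
Indeed, the left side increases with the variance, and the $N(0,B)$ density satisfies $\phi(\tau+x)=e^{-\tau^2/(2B)-\tau x/B}\phi(x)$. On $\Omega(N_i)$, inequality (10) applies under $E_i$ to each $Z_{ij}$ with $j\in N_i$.

For $j\in N_i$, set
$$\tau_j=\frac{h_{ij}}{|u_iu_j|},\qquad \mu_j=\frac{\Lambda|u_j|}{r|u_i|},\qquad \nu_j=\frac{\tau_j^2}{4A^2},\qquad z=\frac{r^2}{M^2}.$$
Then $\beta_i\psi_{ij}=\pm\mu_jT_{\tau_j}(Z_{ij})$. By (4) and the arithmetic–geometric mean inequality,
$$\nu_j\ge z,\qquad \nu_j\ge\frac{r^2}{sMu_i^2},\qquad 2\sqrt{\nu_j}\ge\frac r{s|u_iu_j|}.\tag{11}$$
The definition of $r$ gives
$$\sqrt y\le e^z-1\le ze^z.\tag{12}$$

*Case (a).* Put $p_j=B\max\{1,\ell/(nu_j^2)\}$. By (9), these exponents are admissible in Fact 2. Since $M\Lambda\le r^2$ and $s\Lambda\ell\le r^4\le nr^2$,
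$$Bp_j\mu_j|u_iu_j|=A\max\Big\{\frac{\Lambda u_j^2}r,\frac{\Lambda\ell}{nr}\Big\}\le h_{ij}.$$
Thus $p_j\mu_j\le\tau_j/B$. We use Fact 2, the symmetry of $Z_{ij}$, the bound $\cosh x\le1+x^2e^{|x|}$, and (10) with $k=2$. They give
$$\log E_i\,e^{\beta_iF_i}\le C\sum_{j\in N_i}p_j\mu_j^2e^{-\tau_j^2/(2B)}.$$

Let $\alpha=\Lambda/(r^2u_i^2)$. Then $\mu_j^2=\Lambda u_j^2\alpha$. Also $p_j\le B\max\{1,\alpha\}$, because $|u_j|\ge|u_i|$ and $n\ge r^2$. By (11) and (12),
$$\alpha\le\nu_j\frac{sM\Lambda}{r^4}=\nu_j\frac y{z^2}\le\nu_je^{2z}\le e^{3\nu_j}.$$
So $p_j\mu_j^2\le B\Lambda u_j^2e^{6\nu_j}$. Since $\tau_j^2/(2B)\ge6\nu_j$, the claim follows.

*Case (b).* Put $f_j=e^{\beta_i|\psi_{ij}|}-1\ge0$. Expanding the product over the maximizing set gives
$$e^{\beta_iF_i}\le\sum_{J\subseteq N_i,\ |J|\le2M}\ \prod_{j\in J}f_j .$$
Since $2M\le n/\ell$, Fact 2 applies to each product with all exponents equal to $B$. Hence
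$$E_i\,e^{\beta_iF_i}\le\prod_{j\in N_i}\big(1+(E_if_j^B)^{1/B}\big).$$
From $M\Lambda\le r^2$ we get $B\mu_j\le\tau_j/B$. Using $e^x-1\le xe^x$ and (10) with $k=B$,
$$(E_if_j^B)^{1/B}\le C\mu_je^{-\tau_j^2/(2B^2)}.$$

The condition $s\Lambda^2>r^4$ is equivalent to $s/r^2<y^2/z^3$. By (12), $s/r^2\le ze^{4z}\le e^{5z}$. Then (11) gives
$$\mu_j=\frac{\Lambda u_j^2}{r|u_iu_j|}\le2\Lambda u_j^2\sqrt{\nu_j}\,\frac s{r^2}\le2\Lambda u_j^2e^{6\nu_j}.$$
Since $\tau_j^2/(2B^2)\ge6\nu_j$, the claim follows. ∎

**Proof of Lemma 4:** For $0\le m\le m_*$, let $I_m=\{i\in I:|u_i|=2^{-m}\}$, and put
$$S_m=\sum_{i\in I_m}F_i,\qquad V_m=\sum_{i\in I_m}\sum_{j\in N_i}u_j^2,\qquad k_m=|I_0|+\dots+|I_m| .$$
Bound the indicator of $\Omega(I)$ by the product of the indicators of $\Omega(N_i)$ over $i\in I_m$. Integrate out the vectors $\mathbf g_i$, $i\in I_m$, in reverse order. Lemma 3 gives
$$E\big[\mathbf 1_{\Omega(I)}\exp(4^m\Lambda S_m/r)\big]\le\exp(C_2\Lambda V_m).$$
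By Markov's inequality and $\Lambda=L\ell$, the probability that $\Omega(I)$ holds and
$$S_m>r4^{-m}(C_2V_m+15k_m/L)\tag{13}$$
is at most $d^{-15k_m}$.

The event (13) depends on $\mathbf u$ only through its restriction to $I_0\cup\dots\cup I_m$, and it is empty if $k_m=0$. There are at most $(2d(m_*+1))^k\le d^{3k}$ such restrictions with $k$ nonzero entries. There are at most $d$ values of $m$, and two signs. So, outside an event $\mathcal B$ of probability at most $Cd^{-10}$, inequality (13) fails for all $m$, all $\mathbf u$ and both signs.

Outside $\mathcal B$, sum over $m$ and use
$$\sum_m4^{-m}V_m=\sum_{\{i,j\}\in\mathcal E}u_i^2u_j^2,\qquad \sum_m4^{-m}k_m\le\frac43\sum_{i\in I}u_i^2 .$$
On $\mathcal B$, use $\sum_iF_i\le(\sum_{\mathcal E}Z_{ij}^2)^{1/2}$. The lemma thus holds with $\eta=\mathbf 1_{\mathcal B}(\sum_{\mathcal E}Z_{ij}^2)^{1/2}$. Since $EZ_{ij}^2\le1$, the Cauchy–Schwarz inequality gives $E\eta\le Cd^{-4}$. ∎

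**Proof of Theorem 1:** By Lemma 1, it suffices to show that $E\Phi(\mathbf\Sigma)\le Cr$. Put $\mathbf W=\sqrt n(\mathbf R-\mathbf\Sigma)$. Bernstein's inequality gives $E\max_{i,j}|W_{ij}|\le C\sqrt\ell$, which controls the diagonal term of $\Phi$.

In case (c), $r^2\ge\min\{M^2,s\}\ell$ and $\|\mathbf W\circ G\|\le\min\{2M,\sqrt{2s}\}\max_{i,j}|W_{ij}|$. This settles that case.

In cases (a) and (b), take conditional expectations given $\mathbf X$ in Lemma 4, and sum over the at most $d^2$ unordered pairs of classes. Each pair $\{i,j\}$ belongs to exactly one set $\mathcal E$. Each index belongs to at most $q\le2L$ of the sets $I$. The summed right sides are therefore bounded, uniformly in $\mathbf u$, by a random variable $Y$ with $EY\le Cr$.

In case (a), this gives $\max_{\mathbf u}|Q(\mathbf u,\mathbf\Sigma)|\le Y$. In case (b), every $G\in\mathcal G$ satisfies $\sum_{G\cap\mathcal E}|\psi_{ij}|\le\sum_iF_i$. By (5) and (6),
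$$\frac1{18}|\mathbf u^T(\mathbf W\circ G)\mathbf u|\le\sum_{\{i,j\}\in G}\big(h_{ij}+E[\,|\psi_{ij}|\mid\mathbf X]\big)\le3Ar+Y .$$
Inequality (8) completes the proof. ∎

## APPENDIX B

Put $\delta=(1-2\gamma)/4$ and
$$k=\lceil K/4\rceil,\quad \omega=\frac{k+1}2,\quad M'=\lceil M/2\rceil,\quad a_0=\Big\lfloor\frac s{2kM}\Big\rfloor,\quad D_0=\lfloor M/k\rfloor .$$
Either $k=1$ or $k\le K/2$. It follows that
$$a_0\ge1,\qquad D_0\ge1,\qquad k-1+M'\le M,\qquad 3\omega/2\le L .$$
We first give a lower bound with free parameters.

**Lemma 5.** Let $a,D$ be integers with $1\le a\le a_0$ and $1\le D\le\min\{D_0,\lceil a/2\rceil\}$. Put $b=\lfloor aM'/(2D)\rfloor+1$. Suppose that $\max\{ak,b\}\le3d^{1-3\delta}$, and that $t>0$ satisfies
$$\min\{tD,\ 2D^2(e^t-1)/a\}\le\delta\ell .\tag{14}$$
For $d\ge d_\gamma$, the minimax risk in Theorem 2 is then at least $c\min\{1,\sqrt{MkDt/n}\}$.

**Proof of Lemma 5:** *The prior.* Form $a$ disjoint clusters of $k$ variables. From the remaining variables form $b$ disjoint groups of size $m=\lfloor(d-ak)/b\rfloor$. For large $d$ we have $m\ge4d^\delta$.

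In each group $g$, choose an index $j_g$ uniformly and independently. Independently of these, choose a tuple $(S_1,\dots,S_b)$ of $D$-element sets of clusters, uniformly among the tuples that use no cluster more than $M'$ times. Any $b-1$ sets use up at most $(b-1)D/M'\le a/2$ clusters, so such tuples exist. Given the other sets, $S_g$ is uniform among the $D$-subsets of the $a'\ge a/2$ clusters that remain available.

Set
$$\vartheta^2=\min\Big\{\frac t{2n},\frac1{4DM'}\Big\}.$$
Let $\mathbf\Sigma$ have unit diagonal, and entry $1/2$ between distinct variables of the same cluster. Between $j_g$ and every variable in a cluster of $S_g$, put the entry $\vartheta\sqrt{\omega/k}$. All other entries are zero.

*Membership in $\mathcal F$.* A cluster variable has at most $k-1+M'\le M$ neighbors, and $j_g$ has $kD\le M$ neighbors. Every nonzero off-diagonal entry involves a cluster variable, so there are at most $2akM\le s$ of them.

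Replace each cluster by the sum of its variables divided by $\sqrt{k\omega}$. These sums and the variables outside the clusters have covariance
$$\mathbf C=\begin{bmatrix}\mathbf I_a&\mathbf\Gamma\\ \mathbf\Gamma^T&\mathbf I\end{bmatrix}.$$
Column $j_g$ of $\mathbf\Gamma$ is $\vartheta\mathbf 1_{S_g}$, and its other columns are zero. Thus $\|\mathbf\Gamma\|^2\le\vartheta^2DM'\le1/4$. The orthonormal contrasts within clusters have covariance $\mathbf I/2$ and are independent of everything else. Hence the eigenvalues of $\mathbf\Sigma$ lie in $[1/2,3\omega/2]$, and $\mathbf\Sigma\in\mathcal F$. The contrasts do not enter any likelihood ratio.

*The index $j_g$ cannot be located.* Fix $g$ and condition on $(j_h,S_h)$ for all $h\ne g$. Let $E_0$ and $\mathbf\Gamma_0$ refer to the model in which the column of group $g$ is set to zero. Let $\mathcal L_{j,S}$ be the likelihood ratio of $(j_g,S_g)=(j,S)$ against this model, and let $\mathcal L_j$ be its average over $S$.

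For symmetric $\mathbf\Delta,\mathbf\Delta'$ of norm less than one, consider the $n$-sample likelihood ratios of $N(0,\mathbf I+\mathbf\Delta)$ and $N(0,\mathbf I+\mathbf\Delta')$ against $N(0,\mathbf I)$. A Gaussian integral shows that their product has mean $\det(\mathbf I-\mathbf\Delta\mathbf\Delta')^{-n/2}$. We apply this after whitening the variables other than $j$. The perturbations then occupy only row and column $j$, and have squared norm at most $2\vartheta^2D\le1/2$. We obtain
$$E_0[\mathcal L_{j,S}\mathcal L_{j,S'}]=\big(1-\vartheta^2\mathbf 1_S^T\mathbf H\mathbf 1_{S'}\big)^{-n},\qquad \mathbf H=(\mathbf I-\mathbf\Gamma_0\mathbf\Gamma_0^T)^{-1}.$$

The matrix $\mathbf\Gamma_0\mathbf\Gamma_0^T$ has nonnegative entries and row sums at most $1/4$. By the Neumann series, $\mathbf H$ is symmetric with nonnegative entries and row sums at most $4/3$. In particular $0\le\vartheta^2\mathbf 1_S^T\mathbf H\mathbf 1_{S'}\le1/3$. Since $-\log(1-x)\le3x/2$ on $[0,1/3]$,
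$$E_0\mathcal L_j^2\le E_{S,S'}\exp\big(t\,\mathbf 1_S^T(\tfrac34\mathbf H)\mathbf 1_{S'}\big),$$
where $S,S'$ are independent uniform $D$-subsets of the available clusters.

The restriction of $\frac34\mathbf H$ to these clusters is doubly substochastic. It is therefore bounded entrywise by a convex combination of permutation matrices [17, Ch. 2]. Jensen's inequality and the permutation invariance of the law of $S'$ give
$$E_0\mathcal L_j^2\le E\,e^{t|S\cap S'|}.$$
The right side is at most $e^{tD}$. By Hoeffding's comparison of sampling without and with replacement [18, Theorem 4], it is also at most $(1+D(e^t-1)/a')^D$. So (14) gives $E_0\mathcal L_j^2\le d^\delta$. Every estimator $\hat j_g$ therefore satisfies
$$\Pr(\hat j_g=j_g)\le\frac1mE_0\max_j\mathcal L_j\le\frac1m\Big(\sum_jE_0\mathcal L_j^2\Big)^{1/2}\le\frac12 .$$

*Reduction to the spectral norm.* Let $\mathbf v$ equal $(ak)^{-1/2}$ on the cluster variables and zero elsewhere. Within group $g$, the vector $\mathbf\Sigma\mathbf v$ equals $\theta=\vartheta D\sqrt{\omega/a}$ at $j_g$ and zero elsewhere.

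Given $\tilde{\mathbf\Sigma}$, let $\hat j_g$ maximize $(\tilde{\mathbf\Sigma}\mathbf v)_j$ over group $g$. Let $N\le b$ count the groups with $\hat j_g\ne j_g$. Each such group contributes at least $\theta^2/2$ to $\|(\tilde{\mathbf\Sigma}-\mathbf\Sigma)\mathbf v\|^2$. Since $EN\ge b/2$ and $\sqrt N\ge N/\sqrt b$, the Bayes risk is at least $\theta\sqrt{b/8}$. Finally,
$$b\theta^2\ge\tfrac12\vartheta^2\omega DM'\ge c\min\{1,MkDt/n\}.\qquad∎$$

**Proof of Theorem 2:** It suffices to find admissible parameters with $MkDt\ge c_\gamma r^2$. Here $c_\gamma$ may change from line to line.

First take $a=D=1$ and $t=\delta\ell$. This choice is admissible and gives $MkDt\ge\delta M\Lambda/4$, which accounts for the first term of $r^2$.

For the second term, the inequalities $s\le4kMa_0$ and $\Lambda\le4k\ell$ give
$$M^2\log(1+\sqrt y)\le\sqrt{sM\Lambda}\le4Mk\sqrt{a_0\ell},\qquad \frac{a_0\ell}{D_0^2}\ge\frac y{16}.\tag{15}$$
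If $a_0\le16\ell$, the second term is at most $16M\Lambda$, and the first choice suffices. Otherwise take
$$a=\min\{a_0,\lceil D_0^2d^\delta\rceil\},\qquad D=\min\{D_0,\lfloor\sqrt{a\ell}\rfloor\},\qquad t=\log\Big(1+\frac{\delta a\ell}{2D^2}\Big).$$
For large $d$ we have $a\ge16\ell$, so $D\le a/4$. Also $ak\le2M^2d^\delta$ and $a/D\le3Md^\delta$. Thus $\max\{ak,b\}\le3M^2d^\delta\le3d^{1-3\delta}$. Condition (14) holds by the choice of $t$, and $t\ge\log(1+\delta/2)$.

If $D<D_0$, then $a=a_0$ and $MkDt\ge c_\gamma Mk\sqrt{a_0\ell}$. By (15), this is at least $c_\gamma$ times the second term.

If $D=D_0$, then $MkD\ge M^2/2$ and $a\ell/D^2\ge\max\{1,\min\{y/16,d^\delta\}\}$. Since $y\le d^2$, we get $t\ge c_\gamma\log(2+y)\ge c_\gamma\log(1+\sqrt y)$. This again gives the second term.

The better of the two choices proves the theorem. ∎

## APPENDIX C

**Proof of Proposition 1:** Let $k=\min\{M,\lfloor\sqrt{s/2}\rfloor\}$ and $\theta=\min\{\sqrt{\ell/n},1/(2k)\}$. Take $\mathbf\Sigma=\mathbf I+\theta G$, where $G$ is a complete bipartite graph with $k$ vertices on each side. Then $\mathbf\Sigma\in\mathcal F$, and its eigenvalues lie in $[1/2,3/2]$.

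By Bernstein's inequality, $\max_{i\ne j}|S_{ij}|\le\theta+C\sqrt{\ell/n}<\lambda$ with probability at least $1-1/d$. On this event, $\mathbf I$ is the unique minimizer of (3) without the eigenvalue constraint, and it satisfies that constraint. The covariance estimate is then diagonal. Its error is at least $k\theta$, the norm of the off-diagonal block. ∎

**Proof of Proposition 2:** For fixed $J$ and $t>0$, the standard net argument [16] gives
$$\|(\mathbf R-\mathbf\Sigma)_{JJ}\|\le C\kappa^2\Big(\sqrt{\frac{|J|+t}n}+\frac{|J|+t}n\Big)$$
with probability at least $1-2e^{-t}$. Take $t=|J|(2\ell+x)$, apply a union bound, and integrate over $x\ge0$. Since $n\ge\ell\sqrt{sM}$, the quantity $\rho=\rho(\mathbf\Sigma)$ satisfies $E\rho\le C\kappa^2\sqrt{\ell/n}$.

Let $\mathbf\Delta=\check{\mathbf\Sigma}-\mathbf\Sigma$. Then $\|\mathbf\Delta_{JJ}\|\le2\rho\sqrt{|J|}$ for $|J|\le\lceil\sqrt{sM}\rceil$. In particular, every entry of $\mathbf\Delta$ is at most $3\rho$ in absolute value.

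Let $J$ be the set of rows of $\mathbf\Delta$ with more than $2\sqrt{s/M}$ nonzero off-diagonal entries. Then $|J|\le\sqrt{sM}$, so $\|\mathbf\Delta_{JJ}\|\le2\rho(sM)^{1/4}$.

The off-diagonal entries in rows outside $J$ form a matrix with at most $2\sqrt{s/M}$ nonzero entries per row and $2M$ per column. Its norm is at most $6\rho(sM)^{1/4}$. The block $J\times J^c$ obeys the same bound by transposition, and the remaining diagonal has norm at most $3\rho$. Adding the four bounds proves the claim. ∎
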